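# Bayesian detection of abnormal segments with a mis-specified affected proportion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Abnormal Region Detector (BARD) finds segments of time in which some of $d$ series leave their baseline. It needs a value $p$ for the proportion of series affected. We ask how far $p$ can be from the true proportion $\alpha$ before the posterior settles on a wrong segmentation as $d\to\infty$. For a Gaussian change in mean with one abnormal segment, the true segmentation is recovered at every signal strength, and for every interval prior containing the true mean, if and only if
$$\frac{\alpha}{2-\alpha}\le p\le 2\alpha .$$
Below this range a weak segment can be broken into single time-points. The same range suffices for several segments under an explicit separation condition. For rare abnormalities no separation is needed, and the admissible limits of $p/\alpha$ run from $1/2$ to $2$. If any regular likelihood and any prior supporting the truth are allowed, they run from $3-\sqrt5$ to $2$. None of these constants can be improved.

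## 1 Introduction

This paper concerns the robustness of a Bayesian method for locating abnormal segments that affect only some dimensions of a multivariate time series. The standard application is to copy number variants (CNVs), where each series is a genome and a given variant is carried by a fraction of the individuals. The BARD method of Bardwell and Fearnhead (2014) lets each series be affected in each abnormal segment with a fixed probability $p$. Variants differ in frequency, so any single $p$ will be wrong for most of them.

Bardwell and Fearnhead prove two results for rare abnormalities as the number of series grows. If there are no abnormal segments, none is reported. If a time-point is abnormal, it is classed as abnormal, provided that $p$ is less than twice the true proportion $\alpha$. These results attach no cost to under-estimating $\alpha$. They do not, however, say whether the posterior finds the right number of segments, or the right end-points. We ask for which $p$ it does.

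Earlier studies of the choice of $p$ concern detection. Siegmund et al. (2011) introduce a related mixture statistic and find numerically that its power is insensitive to the assumed proportion. Xie and Siegmund (2013) and Chan (2017) study sequential versions. Detection boundaries for aligned segments are given by Jeng et al. (2013) and Chan and Walther (2015). Fisch et al. (2019) prove consistency for the number and location of segments, for a penalised cost method with sufficiently strong and well separated anomalies. Mis-specified component distributions are known to create extra components in mixture models (Cai et al., 2021), and Serov et al. (2026) give thresholds for the effect of a wrong variance on fitted mixture means. We know of no earlier result that identifies the assumed proportions under which a segmentation is recovered.

We find that the upper limit $2\alpha$ remains exact when $\alpha$ is not small, and that there is also an exact lower limit: the assumed *odds* of being affected must be at least half the true odds. The main step is to show that, between these limits, the profile expected log-likelihood of a segment is strictly convex in its length. When $p=\alpha$, convexity follows from the monotonicity of the minimum mean square error in the signal-to-noise ratio (Guo et al., 2005). The underlying identity extends to wrong priors (Verdú, 2010), but the monotonicity does not (see, for example, Pourkamali and Macris, 2021), so a different argument is needed.

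Section 2 sets out the model, and Section 3 reduces the behaviour of the posterior to a deterministic comparison of scores. Section 4 contains the theorems, first for fixed proportions and then for rare abnormalities. We discuss their scope in Section 5. The convexity result is proved in Appendix A.

## 2 The Model

We observe $Y_{i,k}$ for times $i=1,\dots,n$ and series $k=1,\dots,d$. Throughout, $n$ is fixed and $d\to\infty$.

### 2.1 Hidden State Model

We identify a segmentation $\mathcal S$ with its set of abnormal segments. These are disjoint intervals of $\{1,\dots,n\}$, and may be adjacent. The prior on segmentations does not depend on $d$ and gives each of them positive probability. The renewal prior of BARD has this property when all segment lengths and both transitions out of an abnormal segment are possible.

The true segmentation is $\mathcal S_0=\{I_1,\dots,I_J\}$, listed in time order. Segment $I_j$ has length $\ell_j$, and there are $g_j\ge0$ normal time-points between $I_j$ and $I_{j+1}$.

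### 2.2 Likelihood Model

Each series is affected in $I_j$ with probability $\alpha_j\in(0,1)$, independently across series and segments. Given which series are affected, the observations are independent. They have distribution $\mathcal P_{\theta_j}$ on $I_j$ for an affected series, and distribution $\mathcal D$ otherwise. The segments and the $\theta_j$ do not vary with $d$.

The fitted model replaces every $\alpha_j$ by $p\in(0,1)$, and we write $q=1-p$. It gives the segment parameters independent priors $\pi$, whose support $\Theta$ is a compact subset of Euclidean space containing every $\theta_j$.

We impose the following regularity conditions. For $\theta\in\Theta$, the distributions $\mathcal P_\theta$ and $\mathcal D$ are distinct and mutually absolutely continuous, with likelihood ratio $L_\theta=\mathrm d\mathcal P_\theta/\mathrm d\mathcal D$. There is a function $V$ with
$$L_\theta\le V,\qquad |L_\theta-L_{\theta'}|\le V|\theta-\theta'|,\qquad \mathbb E_{\mathcal D}V^4<\infty .$$

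### 2.3 CNV Example

The *Gaussian model* has $\mathcal D=N(0,\sigma^2)$ and $\mathcal P_\mu=N(\mu,\sigma^2)$, with $\sigma$ known. It is regular for any compact $\Theta$ that excludes zero. An *interval prior* has support $[-b,-a]\cup[a,b]$, where $0<a<b<\infty$. This is the form of prior used by Bardwell and Fearnhead. We take $\sigma=1$ unless we say otherwise.

## 3 Inference

### 3.1 The Score of a Segmentation

For an interval $I$ let $X_{I,k}(\theta)=\prod_{i\in I}L_\theta(Y_{i,k})$. The posterior is
$$\Pr(\mathcal S\mid \mathbf Y)\propto\Pr(\mathcal S)\prod_{I\in\mathcal S}R(I),\qquad R(I)=\int\prod_{k=1}^d\{q+pX_{I,k}(\theta)\}\,\pi(\mathrm d\theta).$$
We call BARD *consistent* if $\Pr(\mathcal S_0\mid\mathbf Y)\to1$ in probability. Dropping the index $k$, define
$$M_I(\theta)=\mathbb E\log\{q+pX_I(\theta)\},\qquad \Lambda(I)=\max_{\theta\in\Theta}M_I(\theta),\qquad \Lambda(\mathcal S)=\sum_{I\in\mathcal S}\Lambda(I),$$
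with $M_\emptyset=0$. We call $\Lambda$ the score.

For rare abnormalities we use a second-order expansion, as Bardwell and Fearnhead do. Put
$$t_j=|I\cap I_j|,\qquad u_j(\theta)=\log\mathbb E_{\mathcal D}[L_\theta L_{\theta_j}],\qquad v(\theta)=\log\mathbb E_{\mathcal D}L_\theta^2>0 .$$
If $p$ and all the $\alpha_j$ tend to zero then, uniformly in $\theta$,
$$M_I(\theta)=p\Big[\prod_j\{1+\alpha_j(e^{u_jt_j}-1)\}-1\Big]-\frac{p^2}{2}\big(e^{v|I|}-1\big)+o(p^2).\tag{3.1}$$
Indeed, the square bracket equals $\mathbb E(X_I-1)$. Also $\mathbb E(X_I-1)^2=e^{v|I|}-1+O(\max_j\alpha_j)$, and $\mathbb E|X_I-1|^3$ is bounded because $\mathbb E_{\mathcal P_{\theta_j}}V^3\le\mathbb E_{\mathcal D}V^4$.

The next lemma is a version of the principle that a mis-specified posterior maximises the expected log-likelihood (Berk, 1966).

**Lemma 3.1.** *We have $\log R(I)=d\Lambda(I)+o_P(dp^2)$ in each of the following cases.*

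*(i) $p$ and the $\alpha_j$ are fixed.*

*(ii) $p\to0$, $dp^2\to\infty$ and each $p/\alpha_j$ has a limit in $(0,\infty)$.*

*(iii) $p\to0$, $dp^2/\log d\to\infty$, and $\pi$ is an interval prior with density bounded away from zero on its support.*

*Proof.* We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). If $|f_\theta|\le G$ and $|f_\theta-f_{\theta'}|\le G|\theta-\theta'|$ on $\Theta$, then for independent and identically distributed $U_k$,
$$\mathbb E\sup_\theta\Big|\sum_{k=1}^d\{f_\theta(U_k)-\mathbb Ef_\theta(U_k)\}\Big|\le C_\Theta\,(d\,\mathbb EG^2)^{1/2}.$$
Apply this to $f_\theta=p^{-1}\log\{q+pX_I(\theta)\}$, with $G=nq^{-1}\{1+\prod_{i\in I}V(Y_i)\}$. It gives
$$\log R(I)=\log\int e^{dM_I(\theta)}\pi(\mathrm d\theta)+O_P(p\sqrt d),$$
and $p\sqrt d=o(dp^2)$.

The integral is at most $e^{d\Lambda(I)}$. For a lower bound, restrict it to a ball around a maximiser. In cases (i) and (ii), $M_I/p^2$ converges uniformly to a continuous function. By compactness, balls of a fixed radius centred in $\Theta$ have prior mass bounded below, so an arbitrarily small fixed radius suffices. In case (iii), $M_I$ has Lipschitz constant $O(p)$, and a radius of $1/d$ costs only $O(\log d)$. ∎

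There are finitely many segmentations. So, in these cases, the posterior probability of a segmentation tends to zero whenever another beats its score by at least a positive constant times $p^2$.

### 3.2 Comparing Segmentations

Let $F_j(t)$ be the score of a sub-interval of $I_j$ of length $t$, with $F_j(0)=0$. Consider two conditions.

- **(C1)** For each $j$, $F_j(t)/t$ is positive and strictly increasing on $\{1,\dots,\ell_j\}$.
- **(C2)** If $I$ is not contained in a single true segment, then $\Lambda(I)<\sum_jF_j(|I\cap I_j|)$.

Together they give
$$\Lambda(\mathcal S)\le\sum_j\sum_{I\in\mathcal S}F_j(|I\cap I_j|)\le\sum_jF_j(\ell_j)=\Lambda(\mathcal S_0),\tag{3.2}$$
with equality throughout only for $\mathcal S=\mathcal S_0$.

The inequality in (C2) is automatic if $I$ meets at most one true segment. The normal time-points of $I$ multiply $X_I$ by an independent, non-degenerate variable of mean one. By Jensen's inequality this strictly reduces $M_I(\theta)$ for every $\theta$.

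## 4 Asymptotic Consistency

### 4.1 Fixed Proportions

Let $\eta=\max_j|p/\alpha_j-1|$ be the largest relative error in $p$.

**Theorem 4.1.** *Consider the Gaussian model with an interval prior and any $\sigma$. Let $p$ and the $\alpha_j$ be fixed, with*
$$\frac{\alpha_j}{2-\alpha_j}\le p\le2\alpha_j\qquad\text{for all }j.\tag{4.1}$$
*If $J\ge2$, suppose also that every $\alpha_j\le1/2$ and that*
$$(1-\eta^2)\,g_j\ge\eta^2(\ell_j+\ell_{j+1}),\qquad j=1,\dots,J-1.\tag{4.2}$$
*Then BARD is consistent.*

*Proof.* By rescaling we may take $\sigma=1$. Lemma A.5 gives (C1). It remains to prove (C2) for an interval $I$ that meets at least two true segments.

Write $\mathrm{KL}(Z)$ for the Kullback–Leibler divergence of the law of $Z$ from $N(0,1)$. Let $Z$ be the sum of one series over $I$, divided by the square root of the number of terms. Define $Z'$ in the same way from the abnormal points of $I$, and $Z_j$ from each non-empty $I\cap I_j$. The variable $q+pX_I(\mu)$ is a positive function of $Z$ with mean one under $N(0,1)$. Hence $\Lambda(I)\le\mathrm{KL}(Z)$.

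Let $\tau$ be the fraction of $I$ that is abnormal. Summing (4.2) over the gaps between the segments that $I$ meets gives $\tau\le1-\eta^2$. We have $Z=\sqrt\tau Z'+\sqrt{1-\tau}\,N$, with $N$ an independent standard normal variable. For any such pair, the Gaussian logarithmic Sobolev inequality gives $\mathrm{KL}(Z)\le\tau\,\mathrm{KL}(Z')$ (Bakry et al., 2014, Theorem 5.2.1 and Proposition 5.5.1).

The $Z_j$ are independent and $Z'$ is a linear function of them, so data processing gives $\mathrm{KL}(Z')\le\sum_j\mathrm{KL}(Z_j)$. This inequality is strict. The joint log-likelihood ratio of the $Z_j$ is strictly convex in two or more variables, so it is not a function of $Z'$. Thus, by Lemma A.6,
$$\Lambda(I)<(1-\eta^2)\sum_j\mathrm{KL}(Z_j)\le\sum_jF_j(|I\cap I_j|).$$
The result follows from (3.2) and Lemma 3.1. ∎

Neither limit in (4.1) can be relaxed, for any value of $\alpha$. We say that a lone true segment is *shattered* if the posterior concentrates on the segmentation whose abnormal segments are its individual time-points. It is *missed* if the posterior concentrates on the segmentation with no abnormal segments.

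**Theorem 4.2.** *Consider the Gaussian model with an interval prior. Suppose there is one abnormal segment, of length $\ell\ge2$, mean $\mu_0\in[a,b]$ and proportion $\alpha$. Let $p$ and $\alpha$ be fixed.*

*(i) If $p<\alpha/(2-\alpha)$ and $b\ge\alpha\mu_0/p$, the segment is shattered for all sufficiently large $\sigma$.*

*(ii) If $p>2\alpha$ and $a=\mu_0$, the segment is missed for all sufficiently large $\sigma$.*

*Proof.* For a sub-interval of length $t$ we have $M_I(\mu)=K(t/\sigma^2,\mu)$, with $K$ as in Appendix A. This is negative for $\mu<0$. By Lemma A.1, uniformly over $\mu\in[a,b]$ as $t\to0$,
$$K(t,\mu)=tK_1(\mu)+\tfrac12t^2K_2(\mu)+O(t^3),$$
where
$$K_1(\mu)=\alpha p\mu\mu_0-\tfrac12p^2\mu^2,\qquad K_2(\mu)=\mu^4pq\{\alpha(\mu_0/\mu-p)^2+(1-\alpha)p^2-\tfrac12pq\}.$$

In case (i), $K_1$ has the unique maximiser $\mu^*=\alpha\mu_0/p\in[a,b]$, and
$$K_1(\mu^*)>0,\qquad K_2(\mu^*)=(\mu^*)^4p^2q^2\Big\{\frac{p(1-\alpha)}{q\alpha}-\frac12\Big\}<0 .$$
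The maximisers of $K(t,\cdot)$ tend to $\mu^*$ as $t\to0$, so
$$\max_\mu K(t,\mu)=tK_1(\mu^*)+\tfrac12t^2K_2(\mu^*)+o(t^2).$$
For large $\sigma$ we therefore have $F_1(1)>0$ and $F_1(t)<tF_1(1)$ for $2\le t\le\ell$. As (C2) is automatic, the segmentation into single time-points uniquely maximises the score.

In case (ii), $K_1<0$ on $[a,b]$. So for large $\sigma$, using (C2) again, every interval has a negative score. ∎

Some separation is also needed in Theorem 4.1. Take $p<\alpha$ and $J$ segments of length $\ell$, mean $b$ and proportion $\alpha$, with gaps of length $g$. Put $\tau=\ell/(\ell+g)$ and suppose $a\le\tau\alpha b$. By the expansion above,
$$\Lambda(\mathcal S_0)=\frac{J\ell\alpha^2b^2}{2\sigma^2}\{1-\eta^2+O(\sigma^{-2})\}.$$
Now fit the shortest interval covering all the segments, with $\mu=\tau\alpha b$. Its score is at least
$$\log p+\mathbb E\log X_I(\mu)\ge\log p+\frac{J\ell\alpha^2b^2}{2\sigma^2}\,\tau .$$
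If $(1-\eta^2)g<\eta^2\ell$ then $\tau>1-\eta^2$, and this interval beats the truth once $\sigma$, and then $J$, are large. So for under-estimates, (4.2) is sharp up to a factor of two.

### 4.2 Rare Abnormalities

We now let the proportions tend to zero. No separation is needed, and we can treat the general likelihood model.

**Theorem 4.3.** *Suppose that $p\to0$, $dp^2\to\infty$ and $p/\alpha_j\to\lambda_j\in(0,\infty)$. Whatever the true segmentation, BARD is consistent in each of the following cases.*

*(i) The model is Gaussian with an interval prior, and $1/2\le\lambda_j<2$ for all $j$.*

*(ii) The model and prior are any that satisfy Section 2.2, and $3-\sqrt5\le\lambda_j<2$ for all $j$.*

*In each class there are examples with one segment that is shattered for any $\lambda_1$ below the lower limit, and examples where it is missed for any $\lambda_1>2$.*

*Proof.* By (3.1), uniformly in $\theta$,
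$$p^{-2}M_I(\theta)\to\sum_j\lambda_j^{-1}(e^{u_jt_j}-1)-\tfrac12(e^{v|I|}-1).$$
It suffices to check (C1) and (C2) for the scores defined by this limit. If $I$ is not inside a single true segment, then $e^{v|I|}-1>\sum_j(e^{vt_j}-1)$ for every $\theta$. This gives (C2). Lemmas B.1 and B.2 give (C1) in cases (i) and (ii) respectively.

For the examples, take one Gaussian segment of length at least two, with mean $\mu_0>0$ and large $\sigma$. Write $\lambda=\lambda_1$. The proof of Theorem 4.2 applies to the limiting score, now with
$$K_1(h\mu_0)=\mu_0^2\,(h/\lambda-h^2/2),\qquad K_2(h\mu_0)=\mu_0^4h^2\,(1/\lambda-h^2/2).$$
So for $\lambda<2$ the segment is shattered if $K_1$ has a unique maximiser $h\mu_0$ in $\Theta$, and $h^2>2/\lambda$.

If $\lambda<1/2$, take an interval prior containing $\mu_0$ and $\mu_0/\lambda$. Then $h=1/\lambda$, and $h^2>2/\lambda$.

If $\lambda<3-\sqrt5$, there is an $h$ with $\sqrt{2/\lambda}<h<2/\lambda-1$. Take $\Theta=\{\mu_0,h\mu_0\}$. The bounds $1<h<2/\lambda-1$ give $K_1(h\mu_0)>K_1(\mu_0)$.

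If $\lambda>2$, take an interval prior with $a=\mu_0$. Then $K_1<0$ on $\Theta$, and the segment is missed. ∎

### 4.3 Very Small Assumed Proportions

The remaining regime considered by Bardwell and Fearnhead is $p=o(\alpha)$. With a fixed prior, the fitted mean is then pushed to $\pm b$, and this prevents shattering. The risk instead is that distinct segments are merged.

**Theorem 4.4.** *Consider the Gaussian model with an interval prior whose density is bounded away from zero on its support. Let all the $\alpha_j$ equal $\alpha$, where $\alpha\to0$, $p/\alpha\to0$ and $dp^2/\log d\to\infty$.*

*(i) If $\liminf p/\alpha^2>2$, BARD is consistent whatever the true segmentation.*

*(ii) If $\limsup p/\alpha^2<2$, it is inconsistent when the truth consists of two adjacent segments of mean $b$.*

*(iii) Suppose $p/\alpha^2\to0$ and the truth consists of two segments whose means have the same sign. Then, with posterior probability tending to one, a single abnormal segment meets both, however long the gap between them.*

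*Proof.* By (3.1), $F_j(t)/(p\alpha)\to e^{b|\mu_j|t}-1$. So (C1) holds with margins of order $p\alpha$, which is much larger than $p^2$.

Take $I$ not inside a single true segment, and put
$$A_j=e^{\mu\mu_jt_j}-1,\qquad B_j=e^{\mu^2t_j}-1,\qquad \Gamma=e^{\mu^2|I|}-1-\sum_jB_j .$$
Then $\Gamma\ge\sum_{i<j}B_iB_j$, and $\Gamma$ is bounded away from zero on $\Theta$. By (3.1),
$$M_I(\mu)-\sum_jM_{I\cap I_j}(\mu)=p\alpha^2\Big\{\sum_{i<j}A_iA_j+O(\alpha)\Big\}-\tfrac12p^2\Gamma+o(p^2).\tag{4.3}$$
If $I$ meets at most one true segment, the first term on the right is absent. Then (C2) holds for $I$ with a margin of order $p^2$.

For (i), suppose $I$ meets at least two true segments. Then $M_I/(p\alpha)$ converges uniformly to $\sum_jA_j$, which is strictly convex in $\mu$. So maximisers of $M_I$ satisfy $|\mu|\to b$, and at them $|A_j|\le B_j+o(1)$. Hence (4.3) is at most $p\Gamma(\alpha^2-p/2)+o(p^2)$ there. This gives (C2) with a margin of order $p^2$, and we conclude by (3.2) and Lemma 3.1.

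For (ii) and (iii), assume by symmetry that the means are positive. Let $I$ be the shortest interval containing both segments. For large $d$, the function $p\alpha A_j-p^2B_j/2$ is maximised at $\mu=b$, so $F_j(\ell_j)=M_{I_j}(b)+o(p^2)$. Thus $\Lambda(I)-\Lambda(\mathcal S_0)$ is at least the value of (4.3) at $b$, up to $o(p^2)$. In (ii) we have $A_1A_2=\Gamma$, and in (iii) the first term of (4.3) dominates. In both cases $\{I\}$ beats $\mathcal S_0$ by at least a constant times $p^2$.

Finally, (3.2) still applies to any segmentation with no interval meeting both true segments. So $\{I\}$ beats all of those by the same margin. ∎

Bardwell and Fearnhead suggest taking $p$ proportional to $d^{-1/2+\epsilon}$. Part (iii) applies to this choice when, for example, $\epsilon=0.05$ and $\alpha=d^{-1/5}$. Every abnormal time-point is then found, as their theorem states, but the normal stretch between the two segments is declared abnormal too.

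## 5 Discussion

We have determined how far the assumed proportion in BARD can be from the truth if the segmentation is to be recovered at every signal strength. Solving (4.1) for $\alpha_j$ shows that one value of $p$ serves all true proportions from $p/2$ to $2p/(1+p)$, a nearly fourfold range when $p$ is small. For $p=4\%$ this is from $2\%$ to about $7.7\%$. If the true proportions lie between $3\%$ and $6\%$, condition (4.2) holds once each gap is an eighth of the combined length of its two neighbours.

The thresholds are worst-case over signal strengths and priors. Our examples of shattering use weak signals and a prior that lets the fitted mean overshoot, so a particular analysis can succeed outside the stated range.

Some cases remain undecided. We have not treated the boundary cases $p/\alpha\to2$ and $p/\alpha^2\to2$ for rare abnormalities, or found the exact separation needed for fixed proportions. We have also kept $n$ and the segment parameters fixed as $d$ grows. The convexity in Lemma A.5 holds for all lengths and means, but letting them grow would require a quantitative form of it.

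## Appendix A: Lemmas for Proof of Theorem 4.1

Consider one true segment, with proportion $\alpha$ and, by symmetry, mean $\mu_0\in[a,b]$. Let $\chi\sim\mathrm{Bernoulli}(\alpha)$ and $N\sim N(0,1)$ be independent. For real $t\ge0$ define
$$K(t,\mu)=\mathbb E\log\big\{q+p\exp(\mu\mu_0\chi t+\mu\sqrt t\,N-\mu^2t/2)\big\}.$$
This equals $M_I(\mu)$ for a sub-interval of length $t$. For $\mu<0$ and $t>0$ the exponential has mean less than one, so $K<0$ by Jensen's inequality. From now on $\mu>0$. Put
$$s=\mu^2t,\qquad r=\frac{\mu_0}{\mu},\qquad\delta=1-r,\qquad\xi_0=\log\frac pq,\qquad\lambda=\frac{p(1-\alpha)}{q\alpha}.$$
In terms of the odds ratio $\lambda$, condition (4.1) is
$$\tfrac12\le\lambda\le2+e^{\xi_0}.\tag{A.1}$$

Let $w(\xi)=e^\xi/(1+e^\xi)$ and $z(\xi)=1-w(\xi)$. For $s>0$ define
$$H_i(x)=\mathbb E\big[(wz^i)(x+\sqrt s\,N)\big],\qquad z_i=H_i/H_{i-1},\qquad\Delta_i=z_{i+1}-z_i .$$
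We will evaluate these at the two points
$$m=\xi_0+(r-\tfrac12)s,\qquad\tilde m=\xi_0+\tfrac12s=m+\delta s .$$
Outside Lemma A.2, a function written without an argument is evaluated at $m$, and a tilde denotes evaluation at $\tilde m$. We also use the change of measure
$$\frac{\mathrm dN(\tilde m-s,s)}{\mathrm dN(\tilde m,s)}(\xi)=e^{\xi_0-\xi}=e^{\xi_0}\,\frac{z(\xi)}{w(\xi)} .\tag{A.2}$$

**Lemma A.1 (Derivatives).** *With $w$ and $z$ evaluated at $\xi=\xi_0+(r\chi-\frac12)s+\sqrt s\,N$,*
$$\partial_tK=\mu^2\,\mathbb E[r\chi w-\tfrac12w^2],\qquad\partial_t^2K=\mu^4\,\mathbb E\big[wz\{(r\chi-w)^2-\tfrac12wz\}\big],$$
*and $\partial_t^3K$ is bounded for $t\ge0$ and $\mu\in[a,b]$. For $t>0$ we have $\partial_\mu K=\alpha\mu tD$ and $\partial_t^2K=\alpha\mu^4T$, where*
$$D=H_1-\delta H_0-\lambda\tilde H_1,$$
$$T=\tfrac32H_3-(\tfrac12+2\delta)H_2+\delta^2H_1+\lambda\big(\tilde H_2-\tfrac32\tilde H_3\big).$$

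*Proof.* We have $K=\log q+\mathbb E\varphi(\xi)$, with $\varphi(\xi)=\log(1+e^\xi)$. All derivatives of $\varphi$ are bounded, and the first four are $w$, $wz$, $wz(1-2w)$ and $wz(1-6wz)$. Given $\chi$, differentiating in $s$ applies the operator $(r\chi-\frac12)\partial_\xi+\frac12\partial_\xi^2$ under the expectation. This gives the statements about $t$-derivatives in the first sentence.

Gaussian integration by parts gives $\mathbb E[Nw]=\mu\sqrt t\,\mathbb E[wz]$, and hence
$$\partial_\mu K=\mathbb E\big[w\{\mu t(r\chi-1)+\sqrt t\,N\}\big]=\mu t\,\mathbb E[w(r\chi-w)].$$
When $\chi=1$ we have $\xi\sim N(m,s)$ and $r-w=z-\delta$. This yields the terms of $D$ and $T$ without tildes. When $\chi=0$ we have $\xi\sim N(\tilde m-s,s)$. Then (A.2) and the identity $(1-\alpha)e^{\xi_0}=\alpha\lambda$ yield the remaining terms. ∎

The function $K(\cdot,\mu)$ need not be convex, even under (A.1). For example, $\partial_t^2K(0,\mu)<0$ if $p<1/3$ and $\mu$ is large. We will show that $T>0$ whenever $\mu$ is a maximiser, using only the resulting sign of $D$.

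**Lemma A.2 (Moment ratios).** *Fix $s>0$. As functions of $x$, the following hold.*

*(a) $0<z_1<z_2<z_3<1$. For $i=1,2,3$, $(\log H_{i-1})'=iz_i-i+1$ and $0<-sz_i'<1/i$.*

*(b) The positive quantities $\beta_i=-z_i'/z_i$ satisfy $\beta_1+\beta_2=2-3z_3+z_1$ and*
$$sz_i\beta_i\le\frac{\Delta_i}{1-z_{i+1}},\qquad i=1,2.$$

*(c) For $h\ge0$, $\ \log\{H_2(x)/H_2(x+hs)\}\le hs\{2-3z_3(x)+h/2\}$.*

*(d) $H_1$ and $H_2-H_3$ are non-decreasing on $(-\infty,0]$, and $H_1\le(2\pi s)^{-1/2}$. For $x\ge0$ we have $H_0(x)\ge1/2$ and $z_3(x)<2/3$.*

*Proof.* Let $\nu_i$ be the probability measure proportional to $wz^{i-1}\,\mathrm dN(x,s)$. Under $\nu_i$, the variable $z$ has mean $z_i$ and variance $z_i\Delta_i>0$. The formula for $(\log H_{i-1})'$ follows from $(wz^{i-1})'=wz^{i-1}(iz-i+1)$.

As $x$ varies, $\nu_i$ is an exponential family with natural parameter $x/s$, under which $\xi$ has mean $x+s(\log H_{i-1})'$. Differentiating the means of $z$ and $\xi$ gives
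$$\mathrm{Cov}_{\nu_i}(z,\xi)=sz_i',\qquad\mathrm{Var}_{\nu_i}(\xi)=s(1+isz_i').$$
The covariance is negative because $z$ is decreasing, and the variance is positive. This proves (a).

Next, $\beta_i=(\log H_{i-1})'-(\log H_i)'=1-z_{i+1}-i\Delta_i$, which gives the formula for $\beta_1+\beta_2$. The Cauchy–Schwarz inequality under $\nu_i$ reads
$$s^2z_i^2\beta_i^2\le z_i\Delta_i\,s(1-isz_i\beta_i).$$
This rearranges to $sz_i\beta_i(\beta_i+i\Delta_i)\le\Delta_i$, which proves (b).

Part (c) is Taylor's theorem, since $(\log H_2)'=3z_3-2$ and $(\log H_2)''>-1/s$.

For (d), $H_1$ and $H_2-H_3$ are Gaussian convolutions of the symmetric unimodal functions $wz$ and $w^2z^2$, so they are symmetric and unimodal. The bound on $H_1$ follows from $\int wz\,\mathrm d\xi=1$. The function $H_0$ is increasing, with $H_0(0)=1/2$. Finally, for $\xi\sim N(0,s)$, symmetry gives
$$sH_2'(0)=\mathbb E[\xi wz^2]=\tfrac12\mathbb E[\xi wz(z-w)]<0 .$$
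So $z_3(0)<2/3$, and $z_3$ is decreasing by (a). ∎

In the next two lemmas we put
$$c=\lambda\frac{\tilde H_2}{H_2}=\lambda\,\frac{\tilde H_1}{H_1}\,\frac{\tilde z_2}{z_2},$$
so that
$$\frac T{H_2}=\frac32z_3-\frac12-2\delta+\frac{\delta^2}{z_2}+c\Big(1-\frac32\tilde z_3\Big).\tag{A.3}$$

**Lemma A.3 (Fitted mean above the truth).** *If $\lambda\ge1/2$, $\delta>0$ and $D\ge0$, then $T>0$.*

*Proof.* Here $\tilde m>m$, so $\tilde z_i<z_i$. Together with $D\ge0$, this gives
$$c<\lambda\tilde H_1/H_1\le1-\delta/z_1 .$$
Put $\kappa=1-c$. Then $0<\kappa<1$ and $\delta<\kappa z_1<z_2$. The function $-2\delta+\delta^2/z_2$ decreases on $[0,z_2]$, so (A.3) gives
$$\frac T{H_2}>\frac32\kappa z_3+\frac12-\kappa-2\kappa z_1+\frac{\kappa^2z_1^2}{z_2}=\frac\kappa2\,\Omega-\Big(\kappa-\frac12\Big)\Big(1-\frac{\kappa z_1^2}{z_2}\Big),$$
where
$$\Omega=(3-z_1/z_2)\Delta_1+3\Delta_2>0 .$$
The factor $1-\kappa z_1^2/z_2$ lies in $(0,1)$. So we are done if $\kappa\le1/2$. Suppose that $\kappa>1/2$. It then suffices to show that $2\kappa-1\le\kappa\Omega$.

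Using $\lambda\ge1/2$ and Lemma A.2(c),
$$0<2\kappa-1=1-2c\le1-\frac{\tilde H_2}{H_2}\le\log\frac{H_2}{\tilde H_2}\le\delta s\Big(2-3z_3+\frac\delta2\Big).$$
In particular the last bracket is positive. As $\delta<\kappa z_1$, we get
$$2\kappa-1\le\kappa sz_1\Big(2-3z_3+\frac{z_1}2\Big)=\kappa\,\rho(z_3)\,sz_1(\beta_1+\beta_2),\tag{A.4}$$
where
$$\rho(\zeta)=\frac{2-3\zeta+z_1/2}{2-3\zeta+z_1}.$$
On $[z_1,z_3]$ the numerator and denominator are positive, and $\rho$ is decreasing.

We claim that $\rho(\zeta)\le(3-z_1/\zeta)(1-\zeta)$ on this interval. With $h=z_1/\zeta\in[0,1]$, the claim is that
$$(3-h)(1-\zeta)(2-3\zeta+h\zeta)-(2-3\zeta+h\zeta/2)\ge0 .$$
For fixed $\zeta$ the left side is concave in $h$. At $h=0$ it equals $(2-3\zeta)^2$. At $h=1$ it equals $4\zeta^2-\frac{11}2\zeta+2$, which has negative discriminant. This proves the claim.

It follows that $\rho(z_3)\le\rho(z_2)\le(3-z_1/z_2)(1-z_2)$ and that $\rho(z_3)\le3(1-z_3)$. Lemma A.2(b) now gives
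$$\rho(z_3)\,sz_1\beta_1\le(3-z_1/z_2)\Delta_1,\qquad\rho(z_3)\,sz_1\beta_2\le\rho(z_3)\,sz_2\beta_2\le3\Delta_2 .$$
Substituting in (A.4) gives $2\kappa-1\le\kappa\Omega$. ∎

**Lemma A.4 (Fitted mean at or below the truth).** *Assume (A.1). If $\delta=0$, or if $\delta<0$ and $D\le0$, then $T>0$.*

*Proof.* Put $\varepsilon=-\delta\ge0$ and $y=3\tilde z_3-2\in(-2,1)$. Now $m=\tilde m+\varepsilon s$, so Lemma A.2(a) gives $\tilde z_2\ge z_2$ and $z_3\ge\tilde z_3-\varepsilon/3$. By (A.3),
$$2T/H_2\ge1+3\varepsilon+(1-c)y.\tag{A.5}$$

*Case 1: $y\le0$.* If $\varepsilon=0$ then $c=\lambda\ge1/2$. If $\varepsilon>0$ then $D\le0$ gives $c\ge\lambda\tilde H_1/H_1\ge1$. Either way, the right side of (A.5) is at least $1+y/2>0$.

In the remaining cases $y>0$, so $\tilde m<0$ by Lemma A.2(d). By (A.2) and Lemma A.2(d),
$$e^{\xi_0}\tilde H_3=(H_2-H_3)(\tilde m-s)\le\tilde H_2-\tilde H_3 .$$
With (A.1) this gives
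$$\lambda\le1+1/\tilde z_3<5/2.$$

*Case 2: $y>0$ and $\tilde H_2\le H_2$.* Then $c\le1+1/\tilde z_3$, and the right side of (A.5) is at least
$$1-y/\tilde z_3=2/\tilde z_3-2>0 .$$

*Case 3: $y>0$ and $\tilde H_2>H_2$.* Then $\varepsilon>0$, and Lemma A.2(c) at $\tilde m$ gives
$$0<\log(\tilde H_2/H_2)\le\varepsilon s(\varepsilon/2-y).\tag{A.6}$$
So $y=h\varepsilon$ for some $h\in(0,1/2)$. By (A.5) it suffices to show that $ch\le3$.

If $m\le0$, then $\tilde H_1\le H_1$ and $2z_2-1=(\log H_1)'(m)\ge0$. Hence $c\le\lambda/z_2\le5$, and $ch<5/2$.

If $m>0$, then $H_0\ge1/2$, and $D\le0$ gives
$$\varepsilon/2\le\varepsilon H_0\le\lambda\tilde H_1\le\tfrac52(2\pi s)^{-1/2}.$$
Thus $\varepsilon^2s\le25/(2\pi)<4$. By (A.6), $ch\le\frac52he^{2-4h}\le5e/8<3$. ∎

**Lemma A.5 (Convexity of the profile score).** *Assume (A.1). Then $F(t)=\max_{\mu\in[a,b]}K(t,\mu)$ is strictly convex on $[0,\infty)$, and $F(t)/t$ is positive and strictly increasing for $t>0$. In particular, $F(t)$ is also the maximum over $[-b,-a]\cup[a,b]$.*

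*Proof.* Fix $t>0$ and a maximiser $\mu$. Recall that $\mu_0\in[a,b]$. If $\mu>\mu_0$ then $\mu>a$, so $D\ge0$. If $\mu<\mu_0$ then $\mu<b$, so $D\le0$. Lemmas A.3 and A.4 therefore give $\partial_t^2K(t,\mu)>0$ in every case.

Thus at each $t>0$ the continuous function $F$ is touched from below by a smooth function with positive second derivative. So $F$ minus an affine function has no local maximum in $(0,\infty)$. Applying this to the chords of $F$ shows that $F$ is strictly convex.

As $F(0)=0$, the ratio $F(t)/t$ is strictly increasing. Its limit at zero is at least $\partial_tK(0,\mu_0)=\mu_0^2p(\alpha-p/2)\ge0$, so it is positive for $t>0$. ∎

**Lemma A.6 (Information retained).** *Let $Q_x=(1-x)N(0,1)+xN(\mu_0\sqrt t,1)$. If $\alpha\le1/2$ and $p\le2\alpha$, then*
$$K(t,\mu_0)\ge\{1-(p/\alpha-1)^2\}\,\mathrm{KL}(Q_\alpha\|Q_0).$$

*Proof.* We have $K(t,\mu_0)=\mathrm{KL}(Q_\alpha\|Q_0)-\mathrm{KL}(Q_\alpha\|Q_p)$. Let $f_x$ be the density of $Q_x$, and let $\mathcal I(x)=\int(f_1-f_0)^2/f_x$. The function $x\mapsto\mathrm{KL}(Q_x\|Q_p)$ and its derivative vanish at $p$, and its second derivative is $\mathcal I$. Hence
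$$\mathrm{KL}(Q_\alpha\|Q_p)=(p-\alpha)^2\int_0^1h\,\mathcal I\{\alpha+h(p-\alpha)\}\,\mathrm dh,$$
and the same formula holds with $0$ in place of $p$.

The function $\mathcal I$ is convex, and is symmetric about $1/2$ by reflection. The point $\alpha+h(p-\alpha)$ lies between $\alpha-h\alpha$ and $1-(\alpha-h\alpha)$. So $\mathcal I\{\alpha+h(p-\alpha)\}\le\mathcal I(\alpha-h\alpha)$, and
$$\mathrm{KL}(Q_\alpha\|Q_p)\le(p/\alpha-1)^2\,\mathrm{KL}(Q_\alpha\|Q_0).\qquad∎$$

## Appendix B: Lemmas for Proof of Theorem 4.3

Fix a true segment, with parameter $\theta_0$ and limiting ratio $\lambda$, and write $u$ for its function $u_j$. For real $t\ge0$ put
$$\bar K(t,\theta)=\lambda^{-1}(e^{u(\theta)t}-1)-\tfrac12(e^{v(\theta)t}-1),\qquad\bar F(t)=\max_{\theta\in\Theta}\bar K(t,\theta).$$
Since $u(\theta_0)=v(\theta_0)>0$, we have $\bar F(t)\ge\bar K(t,\theta_0)>0$ whenever $\lambda<2$ and $t>0$.

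**Lemma B.1 (Gaussian model).** *For the Gaussian model with an interval prior and $1/2\le\lambda<2$, the ratio $\bar F(t)/t$ is strictly increasing for $t>0$.*

*Proof.* Take $\mu_0>0$. Here $u=\mu\mu_0$ and $v=\mu^2$. Any maximiser $\mu$ is positive, and
$$\partial_t^2\bar K=\lambda^{-1}\mu^2\mu_0^2e^{\mu\mu_0t}-\tfrac12\mu^4e^{\mu^2t}.$$
If $\mu\le\mu_0$ this is positive, because $\lambda<2$. If $\mu>\mu_0$ then $\partial_\mu\bar K\ge0$, that is,
$$\lambda^{-1}\mu_0e^{\mu\mu_0t}\ge\mu e^{\mu^2t}.$$
This implies $\mu_0>\lambda\mu\ge\mu/2$, and so $\partial_t^2\bar K\ge\mu^3e^{\mu^2t}(\mu_0-\mu/2)>0$. As in Lemma A.5, $\bar F$ is strictly convex, and $\bar F(0)=0$. ∎

**Lemma B.2 (General model).** *For any model and prior satisfying Section 2.2, and $3-\sqrt5\le\lambda<2$, the ratio $\bar F(t)/t$ is strictly increasing for $t\ge1$.*

*Proof.* Fix $t\ge1$ and a maximiser $\theta$. Put
$$A=e^{u(\theta)t}-1,\qquad B=e^{v(\theta)t}-1,\qquad C=e^{v(\theta_0)t}-1 .$$
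Comparing $\theta$ with $\theta_0$ gives
$$2A-\lambda B\ge(2-\lambda)C>0,\tag{B.1}$$
so $A>0$ and $u(\theta)>0$.

We first show that $A^2\le BC$. With $t$ replaced by $1$, this is the Cauchy–Schwarz inequality for $L_\theta-1$ and $L_{\theta_0}-1$ under $\mathcal D$. It extends to $t\ge1$ because $x\mapsto\log\{(1+e^x)^t-1\}$ is increasing and convex. To see the convexity, note that the derivative is $t(1-\zeta)/(1-\zeta^t)$ with $\zeta=1/(1+e^x)$, and that $(1-\zeta^t)/(1-\zeta)$ is non-decreasing in $\zeta$.

Put $h=A/B$. Substituting $C\ge A^2/B$ in (B.1) gives
$$(h-1)\{(2-\lambda)h-\lambda\}\le0.\tag{B.2}$$

Now $t^2\,\partial_t(\bar K/t)=\lambda^{-1}\psi(A)-\frac12\psi(B)$, where
$$\psi(x)=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-\zeta}{1+\zeta x}\,\mathrm d\zeta .$$
For $x>0$, $\psi(x)$ is increasing and $\psi(x)/x^2$ is strictly decreasing. If $h\ge1$, the derivative is positive because $\lambda<2$. If $h<1$, then (B.2) gives $h\ge\lambda/(2-\lambda)$, and
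$$\lambda^{-1}\psi(A)>\frac{h^2}{\lambda}\psi(B)\ge\frac{\lambda}{(2-\lambda)^2}\psi(B)\ge\frac12\psi(B).$$
The last step is the condition $\lambda\ge3-\sqrt5$.

So the continuous function $\bar F(t)/t$ takes strictly larger values immediately to the right of each $t\ge1$. Its maximum over any interval $[t_1,t_2]\subset[1,\infty)$ is therefore attained only at $t_2$. ∎
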